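# On autoregressive characterizations of strictly stationary processes and fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly stationary processes can be characterized, without moment assumptions, as solutions of an AR(1) equation with a stationary noise. For random fields, such a characterization is known for filters that factor into one-parameter AR(1) filters. We prove that it holds in every dimension for every finite matrix filter without unit roots, and fails for all other filters. We describe the admissible noises and obtain the optimal exponential rate in the boundary condition. As a consequence, a spatial ARMA equation without unit roots has at most one strictly stationary solution, which answers a question of Drapatz. In contrast to the AR(1) case, the field cannot in general be recovered from its noise by any linear method.

## 1 Introduction

An autoregressive model describes a time series or a spatial data set through a filter and a noise. For such a description to be useful, the noise should determine the process, and stationarity of the process should be visible from the noise. Under moment assumptions, both properties follow by inverting the filter. In this paper no moments are assumed.

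Following Viitasaari [13], Voutilainen, Viitasaari and Ilmonen [16, Theorem 1] proved the following result. Fix $H>0$. A process $(X_t)_{t\in\mathbb Z}$ is strictly stationary exactly when $e^{tH}X_t\to0$ in probability as $t\to-\infty$ and $Z_t=X_t-e^{-H}X_{t-1}$ is the increment process of a member of their class $\mathcal G_H$. The latter means that $Z$ is strictly stationary and $\sum_{k\ge0}e^{-kH}Z_{-k}$ converges in probability. The theorem was extended to vector-valued processes in [14], to fields on $\mathbb Z^d$ in [17], and to vector-valued fields in [15]. The last and most general of these results covers the filters
$$\prod_{i=1}^d\big(I-e^{-\Theta_i}z_i\big)$$
with commuting positive definite matrices $\Theta_i$. The product form allows one to invert the filter one coordinate at a time.

General filters have mostly been studied with an IID or square integrable noise. For an IID noise and $d=1$, existence and uniqueness of strictly stationary solutions are treated in [2, 3]. Drapatz [6] studied the case $d>1$. He showed that a zero of the autoregressive polynomial on the unit torus destroys uniqueness, and he left open whether the absence of such zeros gives uniqueness, even among linear solutions. For the first-order planar model with finite variance, see [11].

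The closest results of a different kind concern discrete harmonic functions. Buhovsky, Logunov, Malinnikova and Sodin [5] proved that a harmonic function bounded on a large portion of $\mathbb Z^2$ is constant, and observed that this fails on $\mathbb Z^3$. Bou-Rabee [1] recently proved that stationary harmonic functions on $\mathbb Z^d$ are constant. In a characterization theorem, stationarity is the conclusion, so we have to control nonstationary solutions at a prescribed site.

We extend the characterization of [16] to all filters without unit roots. The filter need not factor or be causal, and its coefficients need not commute. The proof removes the large values of a solution by multiplying it with a polynomial. This is an instance of the polynomial method, and we claim no novelty for the device itself. See [12] for a survey, including the use of reduction modulo primes, and Wang [18] for related arguments on supports of lattice eigenfunctions. The new ingredient is Theorem 2, which produces a polynomial of small degree and size that vanishes on the exceptional sites and equals one at the prescribed site.

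Section 2 contains the characterization and some examples. The polynomials are constructed in Section 3 and applied to the homogeneous equation in Section 4. Appendix A completes the proof of the characterization, and Appendix B shows that it is sharp in three respects.

## 2 On autoregressive characterization of strictly stationary fields

A *field* is a family $X=(X_t)_{t\in\mathbb Z^d}$ of random vectors in $\mathbb R^\ell$. We write $|\cdot|$ for the maximum norm, $Q_L=\{k\in\mathbb Z^d:|k|\le L\}$ for $L\in\mathbb N$, and $\mathbb T^d$ for the unit torus in $\mathbb C^d$. For a Laurent polynomial $f(z)=\sum_k f_kz^k$ in $d$ variables, we set $f(B)X_t=\sum_kf_kX_{t-k}$. A *filter* is a Laurent polynomial $\Phi$ whose coefficients are real $\ell\times\ell$ matrices. We study the equation
$$\Phi(B)X_t=Z_t,\qquad t\in\mathbb Z^d.\tag{1}$$

**Definition 1.** Let $X^s=(X_{t+s})_{t\in\mathbb Z^d}$. The field $X$ is *strictly stationary* if $X^s$ has the law of $X$ for every $s\in\mathbb Z^d$. It is *tight* if $\sup_t\mathbb P(|X_t|>M)\to0$ as $M\to\infty$.

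The next definition provides the counterpart of the parameter $H$.

**Definition 2.** A filter $\Phi$ is *regular* if $\det\Phi$ has no zeros on $\mathbb T^d$. In this case, consider the open set of all $\theta\in\mathbb R^d$ for which $\det\Phi$ has no zero with $|z_i|=e^{\theta_i}$, $i=1,\dots,d$. Let $\Omega$ be its connected component containing the origin, and set
$$h(k)=\sup_{\theta\in\Omega}\langle\theta,k\rangle\in[0,\infty].$$

We fix $\rho\in(0,1]$ such that $\Omega$ contains the Euclidean ball of radius $\rho$ about the origin. Then $h(k)\ge\rho|k|$. For $\lambda>0$, with the convention $e^{-\infty}=0$, our boundary condition is
$$\lim_{|k|\to\infty}e^{-\lambda h(k)}X_{t-k}=0\quad\text{in probability, for every }t\in\mathbb Z^d.\tag{2}$$
Every tight field satisfies (2).

By Proposition 3 below, the admissible noises cannot be described through convergence of a series. We use solutions on finite cubes instead.

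**Definition 3.** Let $\Phi$ be regular and let $Z$ be strictly stationary. For $L,M\in\mathbb N$, set
$$N_L(M)=\min\Big\{\#\{t\in Q_L:|x_t|>M\}\ :\ x\in(\mathbb R^\ell)^{\mathbb Z^d},\ \Phi(B)x=Z\text{ on }Q_L\Big\}$$
and
$$\tau_Z(M)=\liminf_{L\to\infty}\frac{\mathbb E N_L(M)}{\#Q_L}.$$
We write $Z\in\mathcal G_\Phi$ if $\tau_Z(M)\to0$ as $M\to\infty$.

The minimum is over a nonempty set, since one may convolve $Z\mathbf 1_{Q_L}$ with the Fourier coefficients of $\Phi^{-1}$. Measurability is checked in Appendix A, where the following main result is proved.

**Theorem 1.** *Let $\Phi$ be regular and let $0<\lambda<1$. If $d=1$, then $\lambda=1$ is also allowed. For a field $X$ and $Z=\Phi(B)X$, the following are equivalent.*

(i) *$X$ is strictly stationary.*

(ii) *$X$ is tight and $Z$ is strictly stationary.*

(iii) *$X$ satisfies (2) and $Z\in\mathcal G_\Phi$.*

*Furthermore, for every $Z\in\mathcal G_\Phi$, equation (1) has an almost surely unique strictly stationary solution. It has the form $X_t=\psi(Z^t)$, where the Borel function $\psi$ depends only on $\Phi$ and the law of $Z$. With a constant $C$ depending only on $\Phi$,*
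$$\tau_Z(M)\le\mathbb P(|X_0|>M)\le C\tau_Z(M),\qquad M\in\mathbb N.\tag{3}$$

**Corollary 1.** *If $\Phi$ is regular, then $X\mapsto\Phi(B)X$ is a bijection from the strictly stationary fields onto $\mathcal G_\Phi$, both up to almost sure equality and up to equality in law. In particular, a spatial ARMA equation $\Phi(B)X=\Theta(B)\epsilon$ has at most one strictly stationary solution, whatever the field $\epsilon$ and the filter $\Theta$.*

The last statement answers the question in [6], without the restriction to linear solutions or to an IID noise. The first example below recovers the theorem of [16]. The other two are not covered by [15, 17].

**Example 1.** Let $d=\ell=1$ and $\Phi(z)=1-e^{-H}z$. Then $\Omega=(-\infty,H)$, so $h(k)=Hk$ for $k\ge0$ and $h(k)=\infty$ for $k<0$. Condition (2) with $\lambda=1$ says that $e^{tH}X_t\to0$ in probability as $t\to-\infty$. If $Z\in\mathcal G_\Phi$ and $X$ is the stationary solution, then
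$$\sum_{k=0}^{n-1}e^{-kH}Z_{-k}=X_0-e^{-nH}X_{-n}$$
converges in probability. Conversely, if $Z$ is stationary and the series converges, then its translates define a stationary solution. Hence $\mathcal G_\Phi$ consists of the increment processes of the members of $\mathcal G_H$, and the equivalence of (i) and (iii) is [16, Theorem 1].

**Example 2.** Let $\Phi(z)=1-a(z_1+z_2)$ with $0<a<\frac12$. Then $\Omega=\{\theta:a(e^{\theta_1}+e^{\theta_2})<1\}$. For $k_1,k_2\ge0$ and $n=k_1+k_2$, we have
$$h(k)=\log\frac{k_1^{k_1}k_2^{k_2}}{(an)^n},$$
and $h(k)=\infty$ for all other $k$.

**Example 3.** The noncausal nearest neighbour filter $\Phi(z)=1-a\sum_{i=1}^d(z_i+z_i^{-1})$ is regular if and only if $|a|<\frac1{2d}$.

**Remark 1.** For the product filters of [15, 17], a boundary condition along coordinate lines suffices. Theorem 1 does not reproduce this special feature. For general filters, the range $\lambda<1$ cannot be enlarged, by Proposition 2.

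## 3 Polynomials vanishing on thin sets

In this section, $C$ denotes constants that depend only on $d$. For a real polynomial $q(x)=\sum_ac_ax^a$ on $\mathbb R^d$, let
$$\|q\|_L=\sum_a|c_a|L^{a_1+\dots+a_d}.$$
This norm is submultiplicative and bounds $|q|$ on $Q_L$.

**Definition 4.** The *cost* of a set $A\subset Q_L\setminus\{0\}$ is
$$\kappa_L(A)=\inf\{\deg q+\log\|q\|_L\ :\ q(0)=1,\ q=0\text{ on }A\}.$$
For $0<\sigma<1$, a set $A\subset Q_L$ is *$\sigma$-thin in $Q_L$* if $\#(A\cap F)\le\sigma L^{\dim F}$ for every linear subspace $F\subset\mathbb R^d$.

A thin set does not contain the origin, and it is empty unless $\sigma L\ge1$. Both terms in the cost are nonnegative. The cost is monotone in $A$, and multiplying polynomials shows that it is subadditive. The polynomials $1-x_i/k_i$ with $|k_i|=|k|$, and $\prod_{i=1}^d\prod_{j=1}^L(1-x_i^2/j^2)$, give
$$\kappa_L(\{k\})\le1+\log(1+L/|k|),\qquad\kappa_L(Q_L\setminus\{0\})\le CL.\tag{4}$$

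**Theorem 2.** *There is $\alpha=\alpha(d)\in(0,1]$ such that $\kappa_L(A)\le C\sigma^\alpha L$ whenever $A$ is $\sigma$-thin in $Q_L$.*

The proof removes a fixed proportion of $A$ at a time, and it requires three lemmas. Note that a subspace of dimension $j$ contains at most $(3L)^j$ points of $Q_L$, because some projection onto $j$ coordinates is injective on it.

**Lemma 1.** *For $0<\gamma<1$, let $\mathcal F(L,\gamma)$ be the family of subspaces $F$ that are spanned by points of $Q_L$ and satisfy $\#(F\cap Q_L)>\gamma L^{\dim F}$. Then $\#\mathcal F(L,\gamma)\le C\gamma^{-d^2}$. If $A\subset Q_L$ is not $\gamma$-thin, then $\#(A\cap F)>\gamma L^{\dim F}$ for some $F\in\mathcal F(L,\gamma)$.*

*Proof.* Let $R=\lceil9^d/\gamma\rceil$. For the first claim, it suffices to show that every $F\in\mathcal F(L,\gamma)$ is spanned by $F\cap Q_R$. Suppose this fails, and let $j=\dim F$. Then $R<L$ and $\#(F\cap Q_R)\le(3R)^{j-1}$. Take a maximal subset of $F\cap Q_L$ whose mutual distances exceed $R$. By comparing volumes in $F$, it has at most $(1+2L/R)^j\le(3L/R)^j$ points. Every point of $F\cap Q_L$ differs from one of them by an element of $F\cap Q_R$. Thus $\#(F\cap Q_L)\le9^dL^j/R\le\gamma L^j$, a contradiction.

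For the second claim, replace a subspace $F$ that violates thinness by the span of $A\cap F$. ∎

**Lemma 2.** *Let $p\le2L$ be a prime, and let $S\subset Q_L\setminus\{0\}$ consist of points that are pairwise incongruent modulo $p$. Then there is $S'\subset S$ with $\#S'\ge\#S/2$ and $\kappa_L(S')\le Cp\log(6L/p)$.*

*Proof.* Consider the vector of integer-valued polynomials
$$w(x)=\Big(\prod_{i=1}^d\binom{x_i}{a_i}\Big)_{a\in\{0,\dots,p-1\}^d}.$$
Each entry has $\|\cdot\|_L$-norm at most $\binom{L+p}{p}^d\le(3eL/p)^{dp}$. Set $K=p^d(3eL/p)^{dp}$. Then the Euclidean length of $w(x)$ is at most $K$ for $x\in Q_L$.

Modulo $p$, the vector $w(x)$ depends only on the residue class of $x$. The square matrix with rows $w(x)$, $x\in\{0,\dots,p-1\}^d$, is triangular in the lexicographic order and has unit diagonal. Hence the vectors $w(x)$, $x\in S$, are linearly independent modulo $p$, and therefore over $\mathbb R$. Their Gram determinant is a positive integer, so the parallelepiped they span has volume at least one.

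As long as some vector is at distance less than $1/K$ from the span of the other remaining vectors, delete it. Each deletion multiplies the volume by at least $K$. After $j$ deletions, Hadamard's inequality gives $K^j\le K^{\#S-j}$. The procedure therefore stops at a set $S'$ with $\#S'\ge\#S/2$.

The dual basis $(\xi_x)_{x\in S'}$ of $(w(x))_{x\in S'}$, taken in their span, consists of vectors of length at most $K$. The polynomials $q_x=\langle\xi_x,w(\cdot)\rangle$ thus satisfy
$$q_x(y)=\mathbf 1_{x=y}\ \text{ for } y\in S',\qquad\deg q_x\le dp,\qquad\|q_x\|_L\le K^2.$$
Together with $1-\sum_{x\in S'}q_x$, they form a family of at most $p^d+1\le K$ polynomials, each of norm at most $K^3$, whose sum is one. One of them has absolute value at least $1/K$ at the origin, and it vanishes at all but at most one point of $S'$. We normalize this polynomial and use (4) for the remaining point. This gives
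$$\kappa_L(S')\le dp+4\log K+1+\log(1+L)\le6\log K\le Cp\log(6L/p).\qquad∎$$

We next use two classical estimates for the set $\mathcal P$ of primes in $(m,2m]$, due to Chebyshev and Schnirelmann respectively [9, Chapters 6 and 7]. For all large $m$,
$$\#\mathcal P\ge\frac{m}{C\log m},\qquad\#\{(p_1,\dots,p_4)\in\mathcal P^4:p_1+p_2=p_3+p_4\}\le\frac{Cm^3}{\log^4m}.$$
For a finite set $E\subset\mathbb Z$, let $\hat E(u)=\sum_{j\in E}e^{2\pi iju}$. The number of triples $(j,j',p)\in E^2\times\mathcal P$ with $j-j'=p$ is at most
$$\int_0^1|\hat E|^2|\hat{\mathcal P}|\le\Big(\int_0^1|\hat E|^{8/3}\Big)^{3/4}\Big(\int_0^1|\hat{\mathcal P}|^4\Big)^{1/4}\le C(\#E)^{5/4}\frac{m^{3/4}}{\log m}.$$
Here we used $|\hat E|\le\#E$ and Parseval's identity. Consequently,
$$\frac1{\#\mathcal P}\sum_{p\in\mathcal P}\#\{(j,j')\in E^2:j-j'=p\}\le C\Big(\frac{\#E}{m}\Big)^{1/4}\#E.\tag{5}$$

**Lemma 3.** *Let $d\ge2$, and assume Theorem 2 in dimension $d-1$. There is $b=b(d)>0$ such that every $\beta$-thin set $T$ in $Q_L$ has a subset $T'$ with $\#T'\ge\#T/8$ and $\kappa_L(T')\le C\beta^bL$.*

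*Proof.* We may assume that $T\neq\emptyset$, so that $L\ge1/\beta$. By (4), we may also assume that $\beta$ is smaller than any given constant depending on $d$. Let $\alpha'=\alpha(d-1)$, and set
$$a=\frac{\alpha'}{16(d+1)},\qquad R=\lceil\beta^{-a}\rceil,\qquad m=L/R,\qquad V=Q_{2R}\setminus\{0\}.$$
Then $m\ge\beta^{a-1}/2$ is large. Call an affine line *rich* if it is parallel to some $v\in V$ and contains more than $\sqrt\beta L$ points of $T$. Let $T_1$ be the set of points of $T$ that lie on rich lines.

Fix $v\in V$ and an index $i$ with $v_i\ne0$. The linear surjection
$$\pi_v:\mathbb R^d\to\mathbb R^{d-1},\qquad\pi_v(x)=(v_ix_j-v_jx_i)_{j\ne i},$$
has kernel $\mathbb Rv$. It maps $Q_L$ into the cube $Q_{4RL}$ of $\mathbb Z^{d-1}$, and $\|q\circ\pi_v\|_L\le\|q\|_{4RL}$ for every polynomial $q$. Let $A_v$ be the set of images of the rich lines parallel to $v$. For every subspace $F\subset\mathbb R^{d-1}$,
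$$\sqrt\beta L\,\#(A_v\cap F)\le\#(T\cap\pi_v^{-1}F)\le\beta L^{\dim F+1}.$$
Thus $A_v$ is $\sqrt\beta$-thin in $Q_{4RL}$. The induction hypothesis and subadditivity yield
$$\kappa_L(T_1)\le\sum_{v\in V}\kappa_{4RL}(A_v)\le CR^{d+1}\beta^{\alpha'/2}L\le C\beta^{\alpha'/4}L.$$
If $\#T_1\ge\#T/2$, we take $T'=T_1$.

Otherwise, let $S=T\setminus T_1$. Two distinct points of $S$ that are congruent modulo a prime $p\in(m,2m]$ differ by $pv$ for some $v\in V$. For each $v$, split $S$ along the cosets of $\mathbb Zv$. Each part can be identified with a set of at most $\sqrt\beta L$ integers. We sum (5) over the parts and over $v$. It follows that, on average over $p\in\mathcal P$, the number of congruent pairs of distinct points of $S$ is at most
$$CR^d(\sqrt\beta R)^{1/4}\#S\le C\beta^{1/16}\#S\le\#S/2.$$
Choose a prime $p$ for which this bound holds, and delete one point from each congruent pair. At least $\#T/4$ points remain. Lemma 2 now gives a set of at least $\#T/8$ points with cost at most $C(L/R)\log(6R)\le C\beta^{a/2}L$. Hence $b=a/2$ works in both cases. ∎

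*Proof of Theorem 2.* Let first $d=1$. The $j$th smallest absolute value of a point of $A$ is at least $j/2$. By (4),
$$\kappa_L(A)\le\sum_{1\le j\le\sigma L}\big(1+\log(3L/j)\big)\le C\sqrt\sigma L.$$

Let now $d\ge2$, and assume the theorem in dimension $d-1$. For a nonempty set $T\subset A$, define
$$\beta(T)=\max_{0\le j\le d}\min\Big(\frac{\#T}{L^j},\frac{L^j}{\#T}\Big)\in(0,1].$$
This number is small when $\#T$ is far from all powers of $L$. With $b'=b/(2d^2)$, we claim that $T$ has a subset $T'$ such that
$$\#T'\ge\#T/16,\qquad\kappa_L(T')\le C\min(\sigma,\beta(T))^{b'}L.\tag{6}$$

Since $T$ is $\sigma$-thin, Lemma 3 gives a large enough subset with cost at most $C\sigma^bL$. It therefore suffices to find one with cost at most $C\beta^{b'}L$ when $\beta=\beta(T)$ is smaller than a constant depending on $d$.

Let $\gamma=\beta^{1/(2d^2)}$, and call $F\in\mathcal F(L,\gamma)$ *heavy* if $\#(T\cap F)>\gamma L^{\dim F}$. If $F$ is heavy and has dimension $j$, then $\#T/L^j>\beta$. The definition of $\beta$ then forces $L^j\le\beta\#T$, so $\#(T\cap F)\le3^d\beta\#T$. By Lemma 1, the heavy subspaces together contain at most
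$$C\gamma^{-d^2}\beta\#T=C\sqrt\beta\,\#T\le\#T/2$$
points of $T$, and the rest of $T$ is $\gamma$-thin. Applying Lemma 3 to the rest proves (6).

Starting with $T_0=A$, we repeatedly remove a subset given by (6), until nothing is left. The sizes $n_i$ of the successive nonempty sets $T_i$ satisfy $n_{i+1}\le\frac{15}{16}n_i$. Using $\min(\sigma,\beta)\le\sqrt{\sigma\beta}$, we obtain
$$\kappa_L(A)\le C\sigma^{b'/2}L\sum_{j=0}^d\sum_i\min\Big(\frac{n_i}{L^j},\frac{L^j}{n_i}\Big)^{b'/2}\le C\sigma^{b'/2}L,$$
because each inner sum is bounded by two geometric series. ∎

## 4 The homogeneous equation

In the AR(1) case, uniqueness rests on the identity $Y_0=e^{-HL}Y_{-L}$ for solutions with zero noise. In this section we find a substitute for it. Throughout, $\Phi$ is regular.

**Lemma 4.** *There is $\nu\in\mathbb Z^d$ such that $\phi(z)=z^{-\nu}\det\Phi(z)$ has the following property. For every $\mu\in(0,1)$, there is $C_1\ge1$ such that*
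$$\sum_k|\phi_k|e^{\langle\theta,k\rangle}\le C_1\quad\text{and}\quad|\phi(e^{\theta+i\omega})|\ge C_1^{-1}\qquad\text{for all }\theta\in\mu\Omega,\ \omega\in\mathbb R^d.$$

*Proof.* We use two standard facts about amoebas [7, 10]. The set $\Omega$ is convex, and the mean of $\log|\det\Phi(e^{\theta+i\omega})|$ over $\omega\in[0,2\pi]^d$ is an affine function of $\theta\in\Omega$ with a gradient $\nu\in\mathbb Z^d$. For this $\nu$, the corresponding mean of $\log|\phi|$ is constant on $\Omega$.

Mahler's inequality [8] states that the absolute values of the coefficients of a polynomial $f$ sum to at most $2^n\exp\int_{\mathbb T^d}\log|f|$. Here $n$ is the sum of the partial degrees, and the measure is normalized. Applied to $z\mapsto\phi(e^\theta z)$ times a monomial, it gives $\sum_k|\phi_k|e^{\langle\theta,k\rangle}\le C_0$ for all $\theta\in\Omega$.

The function $u(\theta,\omega)=\log C_0-\log|\phi(e^{\theta+i\omega})|$ is therefore nonnegative and harmonic on $\Omega\times\mathbb R^d$, and its mean over $\omega$ is constant. If $\theta\in\mu\Omega$, then by convexity the ball of radius $(1-\mu)\rho$ about $(\theta,\omega)$ lies in this domain. The mean value property on this ball bounds $u(\theta,\omega)$ uniformly. ∎

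**Theorem 3.** *Let $0<\lambda<1$. There are positive constants $c,C,L_0$, depending only on $\Phi$ and $\lambda$, with the following property. If $L\ge L_0$, $M>0$, and a field $Y$ satisfies $\Phi(B)Y=0$ on $Q_{3L}$, then*
$$\mathbb P\big(|Y_0|>Me^{-cL}\big)\le C\max_{L/2\le|k|\le2L}\mathbb P\big(|Y_{-k}|>Me^{\lambda h(k)}\big).\tag{7}$$

No stationarity is assumed here. The essential point is that $C$ does not depend on $L$, whereas a union bound would lose a power of $L$ when $d\ge2$.

*Proof.* Let $\mu=(1+\lambda)/2$ and $c=(\mu-\lambda)\rho/8$. Take $\phi$ and $C_1$ from Lemma 4, and choose $r\in\mathbb N$ such that the coefficients of $\phi$ are supported in $Q_r$. Fix $\varepsilon>0$ with $\varepsilon r\le\frac14$ and $\varepsilon(1+2\log C_1)\le c$. By Theorem 2, we can fix $\sigma\in(0,1)$, independent of $L$, such that every $\sigma$-thin set in $Q_{2L}$ has cost less than $\varepsilon L$.

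Set $n=\lceil\varepsilon L\rceil$. For large $L$, we have $rn\le L/2$, and multiplication by the adjugate of $\Phi$ gives
$$\phi(B)Y=0\quad\text{on }Q_{2L}.\tag{8}$$

Let $g$ be the part of the Laurent series of $\phi^{-n}$ on $\mathbb T^d$ whose exponents lie in $Q_L$, and define
$$f=1-\phi^ng=\phi^n(\phi^{-n}-g).$$
The two expressions show that $f_k=0$ unless $L/2\le|k|\le2L$. By Lemma 4 and Cauchy's estimate, the $k$th coefficient of $\phi^{-n}$ has absolute value at most $C_1^ne^{-\langle\theta,k\rangle}$ for every $\theta\in\mu\Omega$. The second expression for $f$ and the first bound of Lemma 4 then give $|f_k|\le C_1^{2n}e^{-\langle\theta,k\rangle}$. Optimizing over $\theta$, we obtain
$$|f_k|\le C_1^{2n}e^{-\mu h(k)}.\tag{9}$$

Let $D_i=z_i\,\partial/\partial z_i$. For a polynomial $q$, the operator $q(D)$ multiplies the $k$th coefficient of a Laurent polynomial by $q(k)$. Assume that $q(0)=1$ and $\deg q<n$. In each term of the Leibniz expansion of $q(D)(\phi^ng)$, at least one factor $\phi$ is not differentiated. Hence $q(D)(\phi^ng)=\phi\tilde g$, where the coefficients of $\tilde g$ are supported in $Q_{2L}$. It follows that $1=q(D)f+\phi\tilde g$, and (8) yields
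$$Y_0=\sum_kq(k)f_kY_{-k}.\tag{10}$$
This identity holds pathwise for all such $q$ simultaneously. We may therefore choose $q$ after seeing $Y$.

Consider the random set
$$A=\{k:L/2\le|k|\le2L,\ |Y_{-k}|>Me^{\lambda h(k)}\}.$$
If $A$ is $\sigma$-thin in $Q_{2L}$, we can use in (10) a polynomial $q$ that vanishes on $A$ and satisfies $\|q\|_{2L}\le e^{\varepsilon L}$. By (9), the terms with $h(k)=\infty$ vanish, and for large $L$,
$$|Y_0|\le M(4L+1)^de^{\varepsilon L}C_1^{2n}e^{-(\mu-\lambda)\rho L/2}\le MC_1^2(4L+1)^de^{-3cL}\le Me^{-cL}.$$

It remains to bound the probability that $A$ is not thin. Let $\delta$ be the maximum in (7). For every subspace $F$, we have $\mathbb E\,\#(A\cap F)\le3^d\delta(2L)^{\dim F}$. By Lemma 1 and Markov's inequality, the probability in question is at most
$$\#\mathcal F(2L,\sigma)\,\frac{3^d\delta}{\sigma}\le C\delta.\qquad∎$$

**Remark 2.** It would not suffice to know that $A$ has small density in the cube. In Example 3, take $d=3$, $0<a<\frac16$ and a real $s$ with $a(s+s^{-1})=1$. Then $y_t=(-1)^{t_1}s^{t_3}\mathbf 1_{t_1=t_2}$ solves the homogeneous equation, equals one at the origin and vanishes outside a plane. This example is adapted from [5, Remark 1.3].

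## Appendix A. Proof of Theorem 1

**Lemma 5.** *Under the assumptions of Theorem 1, two solutions of (1) with the same noise coincide almost surely if both satisfy (2).*

*Proof.* Their difference $Y$ satisfies (2) and $\Phi(B)Y=0$. If $\lambda<1$, apply Theorem 3 to $Y^t$ with $M=1$, and let $L\to\infty$. This gives $Y_t=0$ almost surely.

Let $d=1$ and $\lambda=1$. Choose a nonzero complex polynomial $f$ of least degree that divides $\det\Phi$ in the ring of Laurent polynomials and satisfies $f(B)Y=0$ almost surely. Then $f(0)\ne0$. Suppose that $f=(z-\zeta)f_1$. The process $Y'=f_1(B)Y$ satisfies (2) and $Y'_{t-k}=\zeta^kY'_t$. Since $\log|\zeta|$ lies outside the interval $\Omega$, we have $|\zeta|^k\ge e^{h(k)}$ either for all $k>0$ or for all $k<0$. Thus (2) forces $Y'=0$, contrary to the choice of $f$. Hence $f$ is constant and $Y=0$. ∎

**Lemma 6.** *Let $X$ be a tight solution of (1) with a strictly stationary noise $Z$. Then $X$ is strictly stationary, and $X_t=\psi(Z^t)$ for a Borel function $\psi$ that depends only on $\Phi$ and the law of $Z$.*

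*Proof.* Take two fields that are conditionally independent given $Z$, each with the conditional law of $X$ given $Z$. Both are tight solutions of (1), so they coincide by Lemma 5. The conditional law is therefore degenerate, and $X=\Psi(Z)$ for a Borel map $\Psi$.

If $Z'$ has the law of $Z$, then $\Psi(Z')$ is a tight solution for the noise $Z'$, and by Lemma 5 it is the only one. Taking $Z'=Z^s$ gives $X^s=\Psi(Z^s)$. Both claims follow, with $\psi$ the coordinate of $\Psi$ at the origin. ∎

**Lemma 7.** *If $Z\in\mathcal G_\Phi$, then (1) has a strictly stationary solution that satisfies the upper bound in (3).*

*Proof.* We first check measurability. For $E\subset Q_L$, the conditions
$$\Phi(B)x=z\ \text{ on }Q_L,\qquad|x_t|\le M\ \text{ for }t\in Q_L\setminus E$$
define a polyhedron in finitely many coordinates of $(z,x)$. The set of feasible $z$ is again a polyhedron, and the feasible $x$ of least Euclidean norm is a semialgebraic function of $z$. List the sets $E$ in order of size, take the first feasible one, and set the unused coordinates of $x$ equal to zero. This shows that $N_L(M)$ is measurable and is attained at a Borel function $\xi(Z)$.

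Write $\tau=\tau_Z$, and note that $\tau$ is nonincreasing. Given $M,R\in\mathbb N$, choose $L>R$ such that
$$\mathbb EN_L(M)/\#Q_{L-R}\le\tau(M)+1/R.$$
On an extension of the probability space, let $U$ be uniform on $Q_{L-R}$ and independent of $Z$. With the minimizer $\xi$ for these $L$ and $M$, define $W^{M,R}_t=\xi_{t+U}(Z^{-U})$. By stationarity, $Z^{-U}$ has the law of $Z$ and is independent of $U$. Hence
$$\Phi(B)W^{M,R}_t=Z_t\quad\text{and}\quad\mathbb P(|W_t^{M,R}|>M)\le\tau(M)+1/R\qquad\text{for }t\in Q_R.\tag{11}$$

We apply Theorem 3, with $\lambda=\frac12$ and the origin moved to $t$, to differences of these fields. Let $M\le M'$. If $M\ge\max(L_0,|t|)$, then (7) at scale $M$ gives
$$\mathbb P\big(|W_t^{M,4M}-W_t^{M,4M'}|>2Me^{-cM}\big)\le C\big(2\tau(M)+1/M\big).\tag{12}$$
If $M'\ge\max(L_0,|t|)$, then (7) at scale $M'$ gives
$$\mathbb P\big(|W_t^{M,4M'}-W_t^{M',4M'}|>2M'e^{-cM'}\big)\le C\big(2\tau(M)+1/M'\big).\tag{13}$$

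Since $\tau(M)\to0$, (12) and (13) show that $(W_t^{M,4M})_{M\in\mathbb N}$ is Cauchy in probability. By (11), the limits $X_t$ solve (1). Keeping $M$ fixed and letting $M'\to\infty$ in (13), we obtain from (11) that
$$\mathbb P(|X_t|>M+\eta)\le(1+2C)\tau(M)$$
for every $t$ and every $\eta>0$. Letting $\eta\to0$ proves the upper bound in (3) and shows that $X$ is tight. By Lemma 6, $X$ is strictly stationary and is a function of $Z$. In particular, it is defined on the original probability space. ∎

*Proof of Theorem 1.* Clearly (i) implies (ii), and Lemma 6 gives the converse.

If (i) holds, then $X$ is tight and hence satisfies (2). Using $X$ as a competitor in the definition of $N_L(M)$ gives $\tau_Z(M)\le\mathbb P(|X_0|>M)$. This proves (iii) and the lower bound in (3).

If (iii) holds, then Lemma 7 provides a strictly stationary solution, and Lemma 5 shows that it equals $X$. This proves (i). The remaining claims are contained in Lemmas 5–7. ∎

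## Appendix B. Discussion on limiting cases

We first show that regularity is necessary. The random phase argument below is the one in [6].

**Proposition 1.** *If $\Phi$ is not regular, then (ii) does not imply (i), and the zero noise admits more than one strictly stationary solution.*

*Proof.* Let $\Phi(\zeta)w=0$, where $\zeta\in\mathbb T^d$ and $w\in\mathbb C^\ell$ has a coordinate $w_j=1$. If $U$ is uniform on $[0,2\pi]$, then $\operatorname{Re}(e^{iU}\zeta^{-t}w)$ is a nonzero stationary solution with zero noise.

Next, let $y_t=\operatorname{Re}(\zeta^{-t}w)$, and let $(\epsilon_t)$ be IID standard normal variables. The field $X_t=\epsilon_ty_0+\epsilon_0y_t$ is tight, and its noise is that of the stationary field $(\epsilon_ty_0)$. However, the $j$th coordinate of $X_t$ has variance $4$ at $t=0$ and variance at most $2$ elsewhere. ∎

The endpoint $\lambda=1$, which is allowed for processes, is not allowed for general fields.

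**Proposition 2.** *For the filter of Example 2, condition (iii) with $\lambda=1$ does not imply (i).*

*Proof.* For $k\in\mathbb Z^2$, let
$$u_k(s)=\Big(\frac sa\Big)^{k_1}\Big(\frac{1-s}a\Big)^{k_2},\qquad X_{-k}=\int_{1/4}^{3/4}u_k(s)\,ds.$$
Since $\Phi(s/a,(1-s)/a)=0$, this deterministic field has noise $0\in\mathcal G_\Phi$. It is not stationary, because $X_0=\frac12$ and $X_{(-1,0)}=\frac1{4a}$.

Let $k_1,k_2\ge0$ and $n=k_1+k_2>0$. Pinsker's inequality for Bernoulli laws gives $e^{-h(k)}u_k(s)\le e^{-2n(s-k_1/n)^2}$. Therefore $e^{-h(k)}|X_{t-k}|\le C_t/\sqrt n$ for every fixed $t$. Since $h(k)=\infty$ outside the positive quadrant, (2) holds with $\lambda=1$. ∎

In [15–17], the solution is a limit in probability of finite linear combinations of the noise. Our last result shows that no such formula exists in general. Its Wronskian step is the classical argument for unit equations in function fields, see [4].

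**Proposition 3.** *For the filter of Example 2, there is an IID field $X$ such that $Z=\Phi(B)X$ satisfies*
$$\mathbb P\big(|X_0-g(B)Z_0|>1\big)\ge\tfrac3{10}$$
*for every real Laurent polynomial $g$.*

*Proof.* Let $u_k$ be as in the previous proof. The coefficients of $f=1-g\Phi$ satisfy
$$\sum_kf_ku_k=1.\tag{14}$$
Call a finite real representation (14) *reduced* if its nonzero terms $v_1,\dots,v_N$ are linearly independent. In that case, differentiation gives
$$\sum_{j=1}^N\frac{v_j^{(i)}}{v_j}\,v_j=\mathbf 1_{i=0},\qquad0\le i<N.$$
The matrix $(v_j^{(i)}/v_j)$ is invertible over the rational functions, since the Wronskian is nonzero. Its entries are polynomials of degree less than $N$ in $1/s$ and $1/(1-s)$. By Cramer's rule, the degree of each rational function $v_j$ is bounded in terms of $N$. Only finitely many exponents $k$ can therefore occur, and by independence the exponents determine the coefficients. Hence there is a nonincreasing sequence $\gamma_N>0$ such that every nonzero coefficient of a reduced representation with $N$ terms satisfies $|f_k|\ge\gamma_N$.

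Define a continuous and concave distribution function on $[0,\infty)$ by
$$G(x)=\sum_{N\ge1}\frac{\min(1,x/\gamma_N)}{N(N+1)}.$$
Since $G(\gamma_N)\ge1/N$, every reduced representation satisfies
$$\sum_kG(|f_k|)\ge1.\tag{15}$$

If a representation is not reduced, take a nontrivial relation $\sum_kc_ku_k=0$ among the functions that occur in it. Consider the largest open interval of values of $y$ about zero on which none of the occurring coefficients $f_k+yc_k$ vanishes. This interval has at least one finite endpoint. On its closure, $y\mapsto\sum_kG(|f_k+yc_k|)$ is concave and nonnegative, so its value at some finite endpoint is at most its value at zero. We can thus decrease the number of terms without increasing the sum. By induction, (15) holds for every representation (14).

Finally, let the $X_t$ be IID and symmetric, with $1/|X_0|$ distributed according to $G$. Then $\mathbb P(|f_kX_{-k}|>1)=G(|f_k|)$. Lévy's inequality and (15) give
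$$\mathbb P\Big(\Big|\sum_kf_kX_{-k}\Big|>1\Big)\ge\frac12\,\mathbb P\Big(\max_k|f_kX_{-k}|>1\Big)\ge\frac{1-e^{-1}}2>\frac3{10}.$$
As $\sum_kf_kX_{-k}=X_0-g(B)Z_0$, the claim follows. ∎

By Theorem 1, this field is nevertheless a Borel function of its noise.

## References

[1] Bou-Rabee, A.: Stationary harmonic functions on lattices are constant. arXiv:2611.39828 (2026)

[2] Brockwell, P.J., Lindner, A.: Strictly stationary solutions of autoregressive moving average equations. Biometrika **97**, 765–772 (2010)

[3] Brockwell, P.J., Lindner, A., Vollenbröker, B.: Strictly stationary solutions of multivariate ARMA equations with i.i.d. noise. arXiv:1105.3510 (2011)

[4] Brownawell, W.D., Masser, D.W.: Vanishing sums in function fields. Math. Proc. Cambridge Philos. Soc. **100**, 427–434 (1986)

[5] Buhovsky, L., Logunov, A., Malinnikova, E., Sodin, M.: A discrete harmonic function bounded on a large portion of $\mathbb Z^2$ is constant. Duke Math. J. **171** (2022). arXiv:1712.07902

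[6] Drapatz, M.: Strictly stationary solutions of spatial ARMA equations. Ann. Inst. Statist. Math. **68** (2016). arXiv:1310.4676

[7] Forsberg, M., Passare, M., Tsikh, A.: Laurent determinants and arrangements of hyperplane amoebas. Adv. Math. **151**, 45–70 (2000)

[8] Mahler, K.: On some inequalities for polynomials in several variables. J. London Math. Soc. **37**, 341–344 (1962)

[9] Nathanson, M.B.: Additive Number Theory: The Classical Bases. Springer, New York (1996)

[10] Passare, M., Rullgård, H.: Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. Duke Math. J. **121**, 481–507 (2004)

[11] Shklyar, S.: First-order planar autoregressive model. arXiv:2402.01563 (2024)

[12] Tao, T.: Algebraic combinatorial geometry: the polynomial method in arithmetic combinatorics, incidence combinatorics, and number theory. EMS Surv. Math. Sci. **1**, 1–46 (2014)

[13] Viitasaari, L.: Representation of stationary and stationary increment processes via Langevin equation and self-similar processes. Statist. Probab. Lett. **115**, 45–53 (2016)

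[14] Voutilainen, M.: Modeling and estimation of multivariate discrete and continuous time stationary processes. Front. Appl. Math. Stat. **6** (2020)

[15] Voutilainen, M.: One-to-one correspondences between discrete multivariate stationary, self-similar and stationary increment fields. arXiv:2401.09909 (2024)

[16] Voutilainen, M., Viitasaari, L., Ilmonen, P.: On model fitting and estimation of strictly stationary processes. Mod. Stoch. Theory Appl. **4**(4), 381–406 (2017)

[17] Voutilainen, M., Viitasaari, L., Ilmonen, P.: On Lamperti transformation and characterisations of discrete random fields. arXiv:2301.01639 (2023)

[18] Wang, Y.: Sparse supports of lattice eigenfunctions: quantitative growth and algebraic rigidity. arXiv:2608.01673 (2026)
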